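# SLOW SETS FOR EMPIRICAL MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_n$ be the empirical measures of an i.i.d. sequence with law $P$, and $S_n:=n(P_n-P)$. Call a set $C$, which may depend on the whole sequence, *slow* if $\limsup|S_n(C)|/(2n\log\log n)^{1/2}$ is smaller than Khinchin's law prescribes. For $P$ uniform on $[0,1]^k$, $k\ge3$, we show that slow convex sets exist almost surely. There is a compact convex $C$ with $0<P(C)<1$ and $S_n(C)=O(n^{2/(k+1)}(\log n)^\gamma)$ if $\gamma>\gamma_k$, and none if $\gamma<\gamma_k$, where $\gamma_3=-1/4$, $\gamma_4=3/10$, and $\gamma_k=2/(k+1)$ for $k\ge5$. We find the corresponding exponents for sets bounded by graphs of smoothness at most $k-1$. We also prove lower bounds for general classes satisfying a separability condition. On a countable space whose ordered masses satisfy $\sum_{j\le n}p_j^{1/2}=(\log n)^{a+o(1)}$, the infimum of the factors by which Khinchin's constant can be reduced is $(1-2a)_+^{1/2}$.

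## 1. Introduction and preliminaries.

Let $X_1,X_2,\dots$ be independent points with law $P$ on a measurable space $(X,\mathcal A)$. For $C\in\mathcal A$ and a finite set $T$ of indices put

$$\xi_i(C):=1_C(X_i)-P(C),\qquad S_T(C):=\sum_{i\in T}\xi_i(C),\qquad S_n:=S_{\{1,\dots,n\}}.$$

Let $LLn:=\log\log\max(n,16)$, $\sigma(C)^2:=P(C)(1-P(C))$, and

$$I(n,C):=S_n(C)/(2nLLn)^{1/2},\qquad LS(C):=\limsup_n|I(n,C)|.$$

By Khinchin's law, $LS(C)=\sigma(C)$ outside a null set depending on $C$. Given the sample sequence, we call $C$ *slow* if $LS(C)<\sigma(C)$.

For $\mathcal C\subset\mathcal A$, let $\|\cdot\|_{\mathcal C}$ be the supremum norm and

$$B_{\mathcal C}:=\Big\{C\mapsto\int_Cf\,dP:\ \int f\,dP=0,\ \int f^2dP\le1\Big\}.$$

Kuelbs and Dudley (1980) call $\mathcal C$ a *Strassen log log class* if a.s. the functions $I(n,\cdot)$ are relatively compact for $\|\cdot\|_{\mathcal C}$, with cluster set $B_{\mathcal C}$. They prove this for suitably measurable Donsker classes, among them the convex subsets of a square under the uniform law. In such a class one null set serves for all $C$, so there are no slow sets.

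For larger classes, attention has gone to how large $S_n(C)$ can be. See Stute (1977) and Dudley (1982) for convex sets, Leighton and Shor (1989) for a critical case in the plane, and Ledoux and Talagrand (1991, Chapter 8) for general log log laws. We ask the opposite question. *When the uniform log log law fails, does the class contain a set whose frequencies converge faster than Khinchin's law allows, and how much faster?* Failure of the uniform law does not by itself produce such a set, since a countable class has none.

We have not found this question in the literature. The name comes from the slow points of Brownian motion (Kahane, 1974). The nearest results we know improve convergence by changing the sample. Smirnov and Vershynin (2026) show that moving $m$ of $n$ points, on average, can reduce the remainder on orthants to $n/m$ times a power of $\log n$. A similar reciprocity will appear here, with the sample left as it is.

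A class is *separable* if it has a countable subclass such that every $1_C$ is the pointwise limit of a sequence of indicators from the subclass. This makes the suprema below measurable. "Almost surely" means on a measurable event of probability one. The letters $K$ and $c$ denote positive constants, which may change from line to line and depend on parameters already fixed.

*Bernstein's inequality* will be used also for martingales (Freedman, 1975). If martingale differences are bounded by $b$ and their conditional variances sum to at most $V$, then their sum exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2V+bt))$. For $t=K((Vx)^{1/2}+bx)$ this is at most $2e^{-x}$.

## 2. Statements of results.

First let $k=d+1\ge2$ and let $P$ be uniform on $[0,1]^k$. Let $\mathcal C(k)$ consist of the compact convex $C\subset[0,1]^k$ with $0<P(C)<1$.

Write $\alpha>0$ as $r+\beta$, with $r$ an integer and $0<\beta\le1$. For $f$ on $[0,1]^d$, let $\|f\|_\alpha$ be the sum of the supremum norms of its derivatives of orders at most $r$ and the $\beta$-Hölder constants of those of order $r$. Let $\mathcal E(k,\alpha,M)$, $M>0$, consist of the sets

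$$\operatorname{epi}f:=\{(x,y)\in[0,1]^d\times[0,1]:y\ge f(x)\},\qquad 0<f<1,\quad\|f\|_\alpha<M.$$

For $\alpha>d$ this is a Strassen log log class, by Corollary 2.6 of Kuelbs and Dudley. For $0<\alpha\le d$ put

$$\gamma(d,\alpha):=\begin{cases}-1/4,&\alpha=d,\\ \min(\alpha,d/2)/(d+\alpha),&\alpha<d,\ \alpha\text{ an integer},\\ 0,&\alpha<d,\ \alpha\text{ not an integer}.\end{cases}$$

**2.1. THEOREM.** *Let $P$ be uniform on $[0,1]^k$, $k=d+1$. Let $\mathcal C=\mathcal E(k,\alpha,M)$ with $0<\alpha\le d$, or let $\mathcal C=\mathcal C(k)$ with $k\ge3$ and $\alpha:=2$. Then almost surely:*

(a) *for every $\gamma>\gamma(d,\alpha)$ there is a $C\in\mathcal C$ with*
$$S_n(C)=O\big(n^{\alpha/(d+\alpha)}(\log n)^\gamma\big),\qquad n\to\infty;$$

(b) *for $\gamma<\gamma(d,\alpha)$ there is no such $C$.*

The proof is in Sections 4–6. It does not decide the case $\gamma=\gamma(d,\alpha)$.

**2.2. COROLLARY.** *For the uniform law, $\mathcal C(2)$ a.s. contains no slow set. For $k\ge3$, $\mathcal C(k)$ a.s. contains slow sets, and the critical rates in the sense of 2.1 are*

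$$n^{1/2}(\log n)^{-1/4}\quad(k=3),\qquad n^{2/5}(\log n)^{3/10}\quad(k=4),\qquad(n\log n)^{2/(k+1)}\quad(k\ge5).$$

PROOF. Use Corollary 2.7 of Kuelbs and Dudley for $k=2$, and Theorem 2.1 otherwise. □

The change of formula at $k=5$ has a geometric cause. A convex surface has a finite amount of curvature to share among infinitely many scales. For $k<5$ it is better to bend much of the surface slightly, and for $k>5$ to bend a little of it sharply.

The power of $n$ is explained by a general inequality.

**2.3. THEOREM.** *Let $\mathcal C$ be any separable class, $P$ any law, and $D_n:=E\|S_n\|_{\mathcal C}+(nLLn)^{1/2}$. There is an absolute constant $c>0$ such that almost surely, for all $C\in\mathcal C$,*

$$\liminf_n\ n^{-1}D_n\max_{j\le n}|S_j(C)|\ge c\,\sigma(C)^2.$$

For a single set this has the order of Chung's (1948) law. For the classes in 2.1, $D_n=n^{d/(d+\alpha)+o(1)}$. Thus the smallest and largest remainders in these classes multiply to $n^{1+o(1)}$.

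Next we locate the first appearance of slow sets. Let

$$W_n:=\sup\Big\{E\Big\|\sum_{i\le n}u_i\xi_i\Big\|_{\mathcal C}:\ \sum_iu_i^2\le1\Big\}.$$

**2.4. THEOREM.** *Let $\mathcal C$ be separable and suppose $a:=\liminf_n\log(1+W_n)/LLn<1/2$. Then almost surely every element of $(1-2a)^{1/2}B_{\mathcal C}$ is a cluster point of $I(n,\cdot)$ for the topology of pointwise convergence on $\mathcal C$. In particular, almost surely,*

$$\limsup_n\,\pm I(n,C)\ge(1-2a)^{1/2}\sigma(C)\qquad\text{for all }C\in\mathcal C.$$

Shrunken Strassen balls also occur as cluster sets for the norm topology (Alexander, 1989). In 2.4 the norms $\|I(n,\cdot)\|_{\mathcal C}$ may tend to infinity. The next result shows that the radius cannot be improved.

**2.5. THEOREM.** *Let $X=\{1,2,\dots\}$ and $p_j:=P(\{j\})$, with $p_1\ge p_2\ge\cdots>0$. Suppose*

$$G(n):=\sum_{j\le n}p_j^{1/2}=(\log n)^{a+o(1)},\qquad0\le a<\infty.$$

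*Then almost surely*

$$\inf\{LS(C)/\sigma(C):\ \emptyset\ne C\subsetneq X\}=\max(1-2a,0)^{1/2}.$$

For $0<a\le1$, an example is $p_j$ proportional to $j^{-2}(\log(j+1))^{2a-2}$. The class of all subsets is a Donsker class exactly when $G$ is bounded (Durst and Dudley, 1980), so the absence of slow sets persists well beyond the Donsker case.

## 3. Proof of the lower bounds for general classes.

Given disjoint finite sets of indices $I_1,\dots,I_B$, called *blocks*, write

$$Y_b(C):=|I_b|^{-1/2}S_{I_b}(C),\qquad Y(C):=(Y_b(C))_{b\le B}\in\mathbb R^B.$$

The first lemma applies the small-ball method of Mendelson (2015) to blocks. The $\epsilon_b$ are fair signs, independent of each other and of the sample.

**3.1. LEMMA.** *Let $\mathcal D$ be separable, $s>0$, and $|I_b|\ge s^{-2}$ for all $b$. Suppose*

$$R:=E\Big\|\sum_b\epsilon_bY_b\Big\|_{\mathcal D}\le Bs/32.$$

*Then, except with probability $\exp(-Bs^2/32)$, every $C\in\mathcal D$ with $\sigma(C)\ge s$ has $\max_b|Y_b(C)|\ge s/4$.*

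PROOF. For such $C$, $EY_b^2=\sigma^2$ and $EY_b^4\le3\sigma^4+\sigma^2/|I_b|\le4\sigma^4$. So by Hölder's inequality,

$$E|Y_b|\ge(EY_b^2)^{3/2}(EY_b^4)^{-1/2}\ge s/2.$$

Let $Z:=\sup_{\mathcal D}\sum_b(E|Y_b|-|Y_b|)$. Symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give $EZ\le4R\le Bs/8$. Changing one point of $I_b$ changes $Z$ by at most $|I_b|^{-1/2}$. The bounded differences inequality therefore gives $\Pr(Z>Bs/4)\le\exp(-Bs^2/32)$. If $Z\le Bs/4$, then $\sum_b|Y_b(C)|\ge Bs/4$. □

PROOF OF 2.3. Fix a rational $s\in(0,1/2]$ and consider sets with $\sigma(C)\ge s$. Since $D_n$ is nondecreasing, it suffices to treat powers $n$ of 2. Put $B:=\lceil2^{13}D_n^2/(ns^2)\rceil$ and $\ell:=\lfloor n/B\rfloor$.

If $\ell\ge s^{-2}$, take $B$ consecutive blocks of length $\ell$. Separating the positive and negative signs gives

$$R\le2D_n\ell^{-1/2}\le2D_n(2B/n)^{1/2}\le Bs/32.$$

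The exceptional probabilities in 3.1 are at most $\exp(-256LLn)$, which is summable over powers of 2. So a.s., for all large such $n$,

$$\max_{j\le n}|S_j(C)|\ge s\ell^{1/2}/8\ge cs^2n/D_n.$$

If $\ell<s^{-2}$, then $s^2n/D_n$ is bounded by an absolute constant. It then suffices to note that $\max_{j\le n}|S_j(C)|\ge1/4$ for $n\ge s^{-2}$. Indeed, either some $|\xi_i(C)|\ge1/2$, or all the $\xi_i(C)$, $i\le n$, are equal and $|S_n(C)|\ge ns^2$. □

PROOF OF 2.4. Take $f$ with $\int f\,dP=0$ and $\eta>0$ such that $\|f\|_2^2<1-2a-4\eta$. Put $g(C):=\int_Cf\,dP$ and fix $\delta>0$. Let $N\to\infty$ along a sequence for which $W_N\le L^{a+\eta}$, where $L:=\log N$.

Since $1_{C\triangle D}=|1_C-1_D|$, symmetrization and contraction give

$$E\sup_{C,D\in\mathcal C}|(P_N-P)(C\triangle D)|\le K(W_N+1)N^{-1/2}\to0.$$

Fix one finite configuration for which this supremum is less than $\delta^2$, and choose one set for each trace on it. This gives a nonrandom finite $\mathcal Q\subset\mathcal C$ and a map $\pi:\mathcal C\to\mathcal Q$ with $P(C\triangle\pi C)<\delta^2$. Then $|g(C)-g(\pi C)|\le\delta$. As $\delta$ is arbitrary, it also follows that $B_{\mathcal C}$ is totally bounded for $\|\cdot\|_{\mathcal C}$.

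Let

$$B:=\lfloor L/(15\log L)\rfloor,\qquad t_b:=\lceil N^{1/2}\rceil\lceil L^4\rceil^b,\qquad I_b:=(t_{b-1},t_b],\qquad\Lambda:=(2\log L)^{1/2},$$

so that $t_B\le N$. Call $b$ *favorable* if $\|Y_b/\Lambda-g\|_{\mathcal Q}<\delta$. The finite-dimensional moderate deviation lower bound (Dembo and Zeitouni, 1998, Theorem 3.7.1, applied in the span of the summands) gives this event probability at least $L^{-\|f\|_2^2-o(1)}$, uniformly in $b$. The blocks are independent. So with probability tending to 1 there are at least $m:=\lceil L^{2a+2\eta}\rceil\ge W_N^2$ favorable blocks.

For $e\in\{-1,0,1\}^B$ with exactly $m$ nonzero entries let

$$Z_e:=\sup\Big\{\Big|\sum_be_b(Y_b(C)-Y_b(D))\Big|:\ C,D\in\mathcal C,\ P(C\triangle D)<\delta^2\Big\}.$$

We use Talagrand's inequality (Klein and Rio, 2005). If $Z$ is a countable supremum of absolute values of sums of independent centered terms, with terms bounded by $h$ and sums of variance at most $V$, then $\Pr\{Z>K(EZ+(Vx)^{1/2}+hx)\}\le e^{-x}$.

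Here $EZ_e\le2W_Nm^{1/2}\le2m$, $V\le m\delta^2$ and $h\le2N^{-1/4}$. There are at most $(2B)^m\le L^m$ vectors $e$. Taking $x=2m\log L$, we find that with probability tending to 1 all $Z_e\le K\delta m\Lambda$, with $K$ absolute. Also

$$E\sum_bt_b^{-1/2}\|S_{t_{b-1}}\|_{\mathcal C}\le BW_NL^{-2}\to0,$$

so this sum is at most 1 with probability tending to 1.

Almost surely these three events occur together for infinitely many $N$. For such $N$ and any $C_1,\dots,C_r\in\mathcal C$, the average of $\sum_j|Y_b(C_j)-Y_b(\pi C_j)|$ over $m$ favorable blocks is at most $Kr\delta\Lambda$. Hence some $b$ has $|Y_b(C_j)/\Lambda-g(C_j)|\le Kr\delta$ for all $j$. Since $LLt_b=\log L+O(1)$ and $|I_b|/t_b\to1$, we get

$$\max_j|I(t_b,C_j)-g(C_j)|\le Kr\delta+o(1).$$

Let $\delta\downarrow0$ through a sequence, and let $g$ run through a countable dense subset of $(1-2a)^{1/2}B_{\mathcal C}$. The last assertion follows from $\max\{g(C):g\in B_{\mathcal C}\}=\sigma(C)$. □

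## 4. Proof that convex and smooth sets cannot be too slow.

To prove 2.1(b) we need the logarithms that 2.3 misses. For integer $\alpha$, a single set cannot be maximally rough at every scale. For $\alpha=d$, many time scales must also be tested together.

Let $\rho$ be the Hausdorff metric on $\mathcal C(k)$, or the uniform distance between the functions $f$ on $\mathcal E(k,\alpha,M)$. Every $\rho$-open subclass is separable: approximate from outside by rational polytopes, or approximate $f$ from below. For $A\in\mathcal C$, all the sets $C\triangle A$ with $\rho(C,A)\le\varepsilon$ lie in one neighborhood $A^\varepsilon$ of the boundary or graph, with $P(A^\varepsilon)\le K\varepsilon$.

If $\alpha$ is an integer, fix a finite $q\ge2$ with $q>d/\alpha$. Otherwise put $q:=\infty$.

**4.1. LEMMA.** *There are $\mathcal N_i\subset\mathcal C$, $i\ge0$, with $|\mathcal N_i|\le2^{2^i}$, such that the sequences*

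$$\tau_i(C):=2^{i\alpha/d}e_i(C),\qquad e_i(C):=\rho(C,\mathcal N_i),$$

*are bounded in $\ell^q$, uniformly in $C\in\mathcal C$.*

PROOF. For $q=\infty$ this is the $\varepsilon$-entropy bound $K\varepsilon^{-d/\alpha}$ of Kolmogorov and Tikhomirov (1959).

For integer $\alpha$ we use the following theorem of Talagrand (2014, Section 4.1). Let $T$ be the unit ball of a norm such that $\|(x+y)/2\|\le1-c\|x-y\|^q$ on $T$. Suppose that for a second norm $T$ has $\varepsilon$-entropy at most $K\varepsilon^{-p}$, where $p\ge1$. Then there are partitions of $T$ into at most $2^{2^i}$ pieces such that the diameter $d_i(x)$, in the second norm, of the piece containing $x$ satisfies $\sup_x\sum_i(2^{i/p}d_i(x))^q<\infty$.

The Sobolev space $W^{\alpha,q}$ on a $d$-cube satisfies the first hypothesis by Clarkson's inequality. Since $\alpha q>d$, it satisfies the second for the uniform norm with $p=d/\alpha$ (Birman and Solomjak, 1967). The same holds for a finite $\ell^q$-sum of such spaces. For $\mathcal E(k,\alpha,M)$, rescale $T$ to contain the class and choose one member from each piece that meets it.

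For convex sets we pass to parallel bodies, as Bronshtein (1976) does. Put $\delta(x):=\operatorname{dist}(x,C)$. For $v$ on the boundary of $[-1,1]^k$, define $t=t_C(v)>0$ by $\delta(tv)=3k^{1/2}$. Then $t\le4k^{1/2}$. By convexity,

$$\langle\nabla\delta(tv),v\rangle\ge(\delta(tv)-\delta(0))/t\ge1/2.$$

The gradient $\nabla\delta$ is Lipschitz on $\{\delta\ge1\}$, uniformly in $C$. On each face, implicit differentiation gives $\partial_jt=-t\,\partial_j\delta/\langle\nabla\delta,v\rangle$. So $t_C$ has uniformly bounded, Lipschitz first derivatives on each of the $2k$ faces. Adding a ball preserves Hausdorff distances between convex sets, whence $\rho(C,D)\le k^{1/2}\|t_C-t_D\|_\infty$. The preceding argument now applies with $\alpha=2$. □

Write $\Delta_j:=(2^j,2^{j+1}]$.

**4.2. LEMMA.** *Let $\mathcal D\subset\mathcal C$ be open, $\mathcal J$ a finite set of positive integers, and $i(j)\ge0$ integers. Let $|u_t|\le2^{-j/2}$ for $t\in\Delta_j$, $j\in\mathcal J$, and $u_t=0$ otherwise. Then $E\|\sum_tu_t\xi_t\|_{\mathcal D}\le K\Gamma$ for any*

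$$\Gamma\ge|\mathcal J|^{1/2}\Big(1+\sup_{\mathcal D}\sum_{i\le\max i(j)}(2^ie_i)^{1/2}\Big)+\sum_{j\in\mathcal J}\Big(2^{j/2}\sup_{\mathcal D}e_{i(j)}+2^{i(j)-j/2}\Big).$$

PROOF. Let $\pi_iC$ be a nearest member of $\mathcal N_i$, and $\pi_{-1}C:=\emptyset$. On $\Delta_j$ we chain to depth $i(j)$. The $i$th link is

$$\sum_{j:\,i(j)\ge i}\ \sum_{t\in\Delta_j}u_t\big(\xi_t(\pi_iC)-\xi_t(\pi_{i-1}C)\big).$$

Its variance is at most $K|\mathcal J|(e_i+e_{i-1})$, where $e_{-1}:=1$. Its terms are at most $2\beta_i$, where $\beta_i:=\max\{2^{-j/2}:i(j)\ge i\}$. There are at most $2^{2^{i+1}}$ such links. By Bernstein's inequality, for $x\ge2$ and except with probability $Ke^{-x}$, all links are bounded by

$$Kx\big[(|\mathcal J|2^i(e_i+e_{i-1}))^{1/2}+2^i\beta_i\big].$$

Since $\sum_i2^i\beta_i\le2\sum_j2^{i(j)-j/2}$, the links contribute at most $K\Gamma$ in expectation.

Put $\varepsilon:=\sup_{\mathcal D}e_{i(j)}$. The remainder on $\Delta_j$ is at most

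$$2^{-j/2}\max_{A\in\mathcal N_{i(j)}}\sum_{t\in\Delta_j}\big(1_{A^\varepsilon}(X_t)+P(A^\varepsilon)\big).$$

By Bernstein's inequality again, its expectation is at most $K2^{-j/2}(2^j\varepsilon+2^{i(j)})$. □

PROOF OF 2.1(b). Fix a rational $s>0$. Cut each $\Delta_j$, $j\in\mathcal J$, into $m$ equal blocks, where $m$ is a power of 2. Then $B=m|\mathcal J|$, and $R\le Km^{1/2}\Gamma$ by 4.2. So 3.1 applies with a suitable $m\asymp(\Gamma/|\mathcal J|)^2$, provided $m$ and $2^j/m$ are large, as they will be below. Except with probability $\exp(-m|\mathcal J|s^2/32)$, every $C\in\mathcal D$ with $\sigma(C)\ge s$ then satisfies

$$|S_n(C)|\ge c\,n^{1/2}|\mathcal J|/\Gamma\quad\text{for some }j\in\mathcal J,\ n\in[2^j,2^{j+1}].\tag{4.3}$$

Suppose $\alpha=d$. Take $q=2$, $\mathcal D=\mathcal C$, $\mathcal J=[J,2J)$ and $i(j)=\lfloor j/2\rfloor$. As in Talagrand's proof of the Leighton–Shor theorem, Hölder's inequality gives $\sum_{i\le J}\tau_i^{1/2}\le KJ^{3/4}$. So we can take $\Gamma=KJ^{5/4}$. By (4.3) and the Borel–Cantelli lemma, a.s. every $C$ with $\sigma(C)\ge s$ has $|S_n(C)|\ge cn^{1/2}(\log n)^{-1/4}$ infinitely often.

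Suppose $\alpha<d$. Put $\eta:=(1-\alpha/d)/2$ and $\theta_i:=K_1i^{-1/q}$, where $K_1$ exceeds the bound in 4.1. The classes

$$\mathcal D_i:=\Big\{C:\max_{l\le i}2^{-\eta(i-l)}\tau_l(C)<\theta_i\Big\}$$

are open. For each $C$ these maxima form a sequence in $\ell^q$. Hence $C$ lies in infinitely many $\mathcal D_i$, and in all of them if $q=\infty$.

For $\mathcal D_i$ take $\mathcal J=\{j\}$ and $i(j)=i$, where $2^j\asymp2^{i(1+\alpha/d)}/\theta_i$. On $\mathcal D_i$,

$$\sum_{l\le i}(2^le_l)^{1/2}\le K(\theta_i2^{2\eta i})^{1/2}\asymp2^{i-j/2},\qquad2^{j/2}e_i\le K2^{i-j/2}.$$

So we can take $\Gamma=K2^{i-j/2}$. Both $m$ and $2^j/m$ grow exponentially in $i$. Thus a.s. every $C$ with $\sigma(C)\ge s$ has, infinitely often,

$$|S_n(C)|\ge c2^{j-i}\asymp n^{\alpha/(d+\alpha)}(\log n)^{d/(q(d+\alpha))}.$$

For integer $\alpha$, let $q\downarrow\max(2,d/\alpha)$ through a sequence. □

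## 5. Proof that slow sets exist when $\alpha<d$.

Fix a nonzero $C^\infty$ function $\psi$ with compact support in $(0,1)^d$, $|\psi|\le1$ and $\int\psi=0$. Let $\psi_Q$ be its rescaled copy on a cube $Q$. Given $f$, $Q$ and a *height* $h$, the corresponding *cell* is the function

$$g:=1_{\operatorname{epi}(f+h\psi_Q)}-1_{\operatorname{epi}f}.$$

It takes each of the values $\pm1$ with probability $\kappa h|Q|$, where $\kappa:=\int\psi_+\le1/2$. A point *lies in* the cell if $g\ne0$ there. To *flip* the cell is to replace $f$ by $f+h\psi_Q$. This leaves $P(\operatorname{epi}f)$ unchanged.

We start from $f_0(x):=1/4+|x|^2/(2d)$ for convex sets, and from a small positive constant $f_0$ for $\mathcal E(k,\alpha,M)$. In both cases $\operatorname{epi}(f_0+u)\in\mathcal C$ whenever $\|u\|_\alpha$ is small enough. The stopping device in the next lemma goes back to Ajtai, Komlós and Tusnády (1984).

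**5.1. LEMMA.** *Let $\alpha>0$ and $u_l=\sum_Qc_Q2^{-\alpha l}\psi_Q$, summed over the dyadic cubes of side $2^{-l}$. Suppose $|c_Q|\le\varepsilon$. If $\alpha$ is an integer, suppose also that $\sum c_Q^2|Q|\le\varepsilon^2$, summed over all levels. At each level one can declare at least $7/8$ of the cubes* admissible, *by a rule depending only on the earlier levels, with the following property. If $c_Q=0$ on all other cubes, then $\sum u_l$ and its partial sums have $\|\cdot\|_\alpha\le K\varepsilon$.*

PROOF. We have $\|D^ju_l\|_\infty\le K\varepsilon2^{(j-\alpha)l}$, which bounds the derivatives of order less than $\alpha$. If $\alpha=r+\beta$ is not an integer, admit all cubes and sum over $l$ the bounds

$$|D^ru_l(x)-D^ru_l(y)|\le K\varepsilon2^{-\beta l}\min(1,2^l|x-y|).$$

For integer $\alpha$, let $w_l^2$ be the sum of $c_Q^2|Q|$ at level $l$. Since $D^\alpha\psi$ is Lipschitz and has integral zero,

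$$|\langle D^\alpha u_j,D^\alpha u_l\rangle|\le K2^{-|j-l|}w_jw_l.$$

Hence $F_l:=\sum_{j<l}D^\alpha u_j$ has $L^2$ norm at most $K\varepsilon$. Its oscillation on a cube of level $l$ is at most $K\varepsilon\sum_{j<l}2^{j-l}$. By Chebyshev's inequality there is a fixed $K_1$ such that $\sup_Q|F_l|\le K_1\varepsilon$ on at least $7/8$ of these cubes. Admit those. Induction gives $\|F_l\|_\infty\le(K_1+K)\varepsilon$ for all $l$. □

The next lemma is Yurinskii's martingale method, which Kuelbs and Dudley use in their Lemma 3.5.

**5.2. LEMMA.** *Let $Z$ be a bounded function of finitely many independent points, each lying in a set $U$ with probability at most $\mu$. Suppose that moving the $i$th point changes $Z$ by at most $b_i$, and not at all if both positions are outside $U$. Then, except with probability $2e^{-x}$,*

$$|Z-EZ|\le K\Big[\Big(\mu x\sum b_i^2\Big)^{1/2}+x\max b_i\Big].$$

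PROOF. The $i$th martingale difference is at most $b_i(1_U(X_i)+\mu)$ in absolute value. Apply Bernstein's inequality. □

Given $N$ cells with disjoint supports and a set $T\subset[1,n]$ of indices, call $i\in T$ a *switch for $T$* if $X_i$ lies in a cell containing no other $X_j$, $j\in T$. Let $\Sigma^\pm$ be the sets of switches at which that cell has value $\pm1$.

**5.3. LEMMA.** *Let the $X_i$, $i\in T$, be independent. Suppose $\Pr(g(X_i)=\pm1)=v_i^\pm$ for every cell $g$, where $v_i^++v_i^-\le v$, $|T|v\le1/8$ and $N\ge\log^2n$. Fix $c_0>0$. Except with probability $K/n$,*

$$|\Sigma^\pm\cap I|\ge cNv|I\cap T|-K\log^2n$$

*for every interval $I$ and each sign such that $\sum_{I\cap T}v_i^\pm\ge c_0v|I\cap T|$.*

PROOF. The number of points in cells has mean at most $N/8$, so it is at most $N/2$ except with probability $e^{-cN}$. Fix $I$ and condition on the points with indices outside $I$, supposing that they leave at least $N/2$ cells empty. The conditional mean of $|\Sigma^\pm\cap I|$ is then at least $(7N/16)\sum_{I\cap T}v_i^\pm$. Apply 5.2 with $b_i=2$, $\mu=Nv$ and $x=\log^2n$. The resulting deviation is at most $c_0Nv|I\cap T|/4+K\log^2n$. Sum the exceptional probabilities over $I$. □

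**5.4. LEMMA.** *Let $|x_i|\le1$ and $b\ge0$. Let $\Sigma^\pm$ be disjoint sets of indices such that for every interval $I$,*

$$-b-|\Sigma^+\cap I|\le\sum_Ix_i\le b+|\Sigma^-\cap I|.$$

*By adding $1$ to some terms in $\Sigma^+$ and $-1$ to some terms in $\Sigma^-$, one can make all partial sums at most $b+2$ in absolute value.*

PROOF. Use an index in $\Sigma^-$ when the preceding modified sum is positive, and one in $\Sigma^+$ when it is negative. A run of positive sums starts at a value at most 2. During the rest of the run all of $\Sigma^-$ and none of $\Sigma^+$ is used, so the sum rises by at most $b$. Negative runs are treated likewise. □

Here is an outline of the construction. At each stage a supply of switches gives a restoring drift of order $h$, which holds the walk within about $1/h$ of zero. This fails on rare bad stretches, and ignoring them would cost a factor $\log n$. We correct those stretches with larger cells. These disturb other points, and a third family of cells repairs the disturbance.

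PROOF OF 2.1(a) FOR $\alpha<d$. It suffices to treat a fixed $\gamma>\gamma(d,\alpha)$. Choose $s,t>0$ with $(ds+\alpha t)/(d+\alpha)<\gamma$, and with $2s+t>1$ if $\alpha$ is an integer. For $l\ge l_0$, where $l_0$ is large, put

$$h_l:=l^{-s}2^{-\alpha l},\qquad H_l:=\sum_{j\ge l}h_j,\qquad n_l:=\lfloor l^{s-t}2^{(d+\alpha)l}\rfloor,\qquad T_l:=(n_{l-1},n_l].$$

In the right half of $[0,1]^d$ fix mutually disjoint cubes $Q_l',Q_l''$ of side $l^{-2}$. Start with $f_{l_0-1}:=f_0$. Stage $l$ changes $C_{l-1}=\operatorname{epi}f_{l-1}$ into $C_l=\operatorname{epi}f_l$ by flipping cells of three kinds.

*Main cells* have height $h_l$. They sit on those half-open dyadic cubes $Q$ of side $2^{-l}$ in the left half which are admissible, with respect to the earlier main flips, and *clear*. Clear means that no $X_i=(x,y)$ with $i\le n_{l-1}$ has $x\in Q$ and $|y-f_{l-1}(x)|\le H_l$.

*Coarse cells* sit on a maximal grid of cubes of side $r'=l^{(2d+6)/\alpha}2^{-l}$ in $Q_l'$, and have height $(r')^\alpha/l$. Each has probability at most $l^K/n_l$. Their total probability lies between $cl^5h_l$ and $l^Kh_l$.

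*Fine cells* sit on a maximal grid of cubes of side $r''=l^{-s}2^{-l}$ in $Q_l''$, and have height $(r'')^\alpha/l$. Each has probability at most $1/(ln_l)$. Their total probability lies between $l^{-K}h_l$ and $l^Kh_l$.

The coarse and fine cells are nonrandom. At stage $l$ we take the first choice of flips, in a fixed ordering, that uses at most $2l^{-t}2^{dl}$ main cells and gives

$$\begin{aligned}|S_n(C_l)-S_n(C_{l-1})|&\le2^{\sqrt l}&&(n\le n_{l-1}),\\ |S_n(C_l)-S_{n_{l-1}}(C_{l-1})|&\le(\log l)^3/h_l&&(n\in T_l).\end{aligned}\tag{5.5}$$

If there is none, we flip nothing. Thus $C_l$ depends only on $X_1,\dots,X_{n_l}$.

The main flips satisfy the hypotheses of 5.1, since $|c_Q|\le l_0^{-s}$ and $\sum c_Q^2|Q|\le2\sum_{l\ge l_0}l^{-2s-t}$. The other flips have disjoint supports, so their sum has norm at most $K/l_0$. For $l_0$ large, therefore, $f:=\lim f_l$ defines a set $C:=\operatorname{epi}f\in\mathcal C$. All these sets have the same probability $p$.

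We show that (5.5) is achieved *eventually*, meaning a.s. for all large $l$. Each use of this word rests on the Borel–Cantelli lemma. Write $h:=h_l$.

*Step 1: main switches.* The restriction of $f_{l-1}$ to the left half has at most $\exp(2^{dl})$ possible values. For each value, the number of $X_i$, $i\le n_{l-1}$, within vertical distance $H_l$ of the graph has mean at most $Kl^{-t}2^{dl}$. It exceeds $2^{dl}/8$ with probability at most $(Kl^{-t})^{2^{dl}/8}$. So eventually there are at least $(\frac12-\frac18-\frac18)2^{dl}$ main cells.

Condition on $X_1,\dots,X_{n_{l-1}}$. Eventually at most $2l^{-t}2^{dl}$ points of $T_l$ lie in main cells, since the mean number is at most half of that. By 5.3, the main switches for $T_l$ eventually satisfy

$$|\Sigma^\pm\cap I|\ge c_1h|I|-Kl^2\quad\text{for all intervals }I\subset T_l,\tag{5.6}$$

with a fixed $c_1>0$.

*Step 2: good blocks.* The variables $x_i:=\xi_i(C_{l-1})$, $i\in T_l$, are conditionally i.i.d. and centered. Put $\ell:=\lceil(\log l)^2h^{-2}\rceil$, which is $o(|T_l|)$ because $\alpha<d$. Cut $T_l$ into intervals of lengths between $\ell$ and $2\ell$. Call one *bad* if some initial segment of it has sum greater than $c_1h\ell$ in absolute value.

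By Hoeffding's maximal inequality this has probability at most $\varepsilon_l^2:=2\exp(-c_1^2(\log l)^2)$. Note that $\varepsilon_l$ decreases faster than any power of $l$. By Markov's inequality, the union $T^*$ of the bad blocks eventually has $|T^*|\le\varepsilon_ln_l$.

For every interval $I\subset T_l$,

$$\Big|\sum_{I\setminus T^*}x_i\Big|\le c_1h|I|+4c_1h\ell.$$

By (5.6) and 5.4, flips of main cells reduce the partial sums of $x_i1_{\{i\notin T^*\}}$ to at most $K(\log l)^2/h$. Each such flip affects only its own switch among the indices up to $n_l$.

*Step 3: bad blocks.* By Hoeffding's inequality, eventually all intervals $I\subset T_l$ have $|\sum_Ix_i|\le l|I|^{1/2}\le h^{-1}+l^2h|I|$. The set $I\cap T^*$ consists of whole blocks and at most two partial ones, and $h^{-1}\le h\ell$. Hence

$$\Big|\sum_{I\cap T^*}x_i\Big|\le2l^2h|I\cap T^*|+2/h.\tag{5.7}$$

Condition also on all the $x_i$. Then $T^*$ is fixed, and the $X_i$, $i\in T_l$, are independent, each uniform on $C_{l-1}$ or on its complement. If the sum in (5.7) is positive, a proportion at least $p$ of its points lie in $C_{l-1}$, where cells can take the value $-1$. If it is negative, a proportion at least $1-p$ lie outside.

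Since $\varepsilon_ll^K\to0$, Lemma 5.3 applies to the coarse cells and $T^*$. Eventually each $I$ contains at least $cl^5h|I\cap T^*|-Kl^2$ switches of the sign required. By (5.7) and 5.4, coarse flips reduce the partial sums over $T^*$ to at most $K/h$.

*Step 4: repair.* For $j\le n_l$, $j\notin T^*$, let $z_j$ be the change in the indicator at $X_j$ caused by the coarse flips. Put $z_j:=0$ on $T^*$. By Bernstein's inequality, applied without conditioning, eventually each coarse cell contains at most $l^K$ of the first $n_l$ points. Likewise, all coarse cells together contain at most $l^K(h|I|+1)$ points with indices in any interval $I\subset[1,n_l]$.

Condition as in Step 3, and also on all $X_j$, $j\notin T^*$. For $i\in T^*$ let $w_i$ count the $j\in I\setminus T^*$ for which $X_j$ shares a coarse cell with $X_i$. Then $\sum_I|z_j|\le\sum_{T^*}w_i$. On the event just described, the $w_i$ are independent and at most $l^K$, and their means sum to at most $\varepsilon_ll^K(h|I|+1)$. So eventually

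$$\sum_I|z_j|\le\varepsilon_ll^Kh|I|+l^K\quad\text{for all intervals }I\subset[1,n_l].$$

By 5.3, without conditioning, eventually every such $I$ contains at least $l^{-K}h|I|-Kl^2$ fine switches for $[1,n_l]$ of each sign. By 5.4, fine flips reduce the partial sums of the $z_j$ to at most $l^K$. Adding the three corrections gives (5.5) for large $l$.

*Step 5: the limit.* We claim that $1_{C_l}(X_i)\to1_C(X_i)$ for each $X_i=(x,y)$. Over the right half, $f_l(x)$ changes at most once. Over the left half, consider the stages with $n_{l-1}\ge i$. While $|y-f_{l-1}(x)|\le H_l$, the value at $x$ does not change. If ever $|y-f_{l-1}(x)|>H_l$, then $y$ stays strictly on the same side of all later values and of their limit. This proves the claim.

Thus for $n\in T_l$,

$$S_n(C)=S_n(C_l)+\sum_{j>l}\big(S_n(C_j)-S_n(C_{j-1})\big).$$

Summing (5.5) over the stages up to $l$ gives $S_n(C_l)=O((\log l)^3/h_l)$. Eventually the coarse and fine cells of stage $j$ contain none of the first $2^{\alpha j/2}$ points. So only $j\le K\log n$ contribute to the series, and by (5.5) it is at most $n^{o(1)}$. Finally,

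$$1/h_l\asymp n^{\alpha/(d+\alpha)}(\log n)^{(ds+\alpha t)/(d+\alpha)}.\qquad\square$$

## 6. Proof that slow sets exist when $\alpha=d$, and in countable spaces.

We now use cells containing many points, and steer the whole vector $Y$ of block sums at once. The first lemma adapts the random proof that $\ell^1$ has Euclidean sections (Figiel, Lindenstrauss and Milman, 1977).

**6.1. LEMMA.** *Let $g_1,\dots,g_N$ take values in $\{-1,0,1\}$ and have disjoint supports of probabilities $v_j\in(0,1/2]$. Put $G:=\sum v_j^{1/2}$ and $\mu:=\sum v_j$. Given $B$ blocks of lengths at least $\ell$, let*

$$Z_j:=\Big(|I_b|^{-1/2}\sum_{i\in I_b}\big(g_j(X_i)-Eg_j(X_i)\big)\Big)_{b\le B}.$$

*Suppose $K_0(B+\log N)\le\lambda\le\min(G^2/\mu,\ \ell\min v_j)$, where $K_0$ is a large absolute constant. Then, except with probability $e^{-c\lambda}$, every $y\in\mathbb R^B$ of Euclidean norm at most $G/40$ is within $KB^{3/2}(\lambda\max v_j)^{1/2}$ of $\sum_{j\in F}Z_j$ for some $F\subset\{1,\dots,N\}$.*

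PROOF. For a unit vector $u$ let $\Phi(u):=\sum_j\langle u,Z_j\rangle_+$. The variance $s^2$ of $\langle u,Z_j\rangle$ lies in $[v_j/2,v_j]$, and its fourth moment is at most $3s^4+4s^2/\ell\le11s^4$. Hölder's inequality, as in 3.1, gives $G/10\le E\Phi(u)\le G/2$.

Apply 5.2 with $b_i=2|u_b||I_b|^{-1/2}$ for $i\in I_b$. Since $\lambda\ell^{-1/2}\le(\lambda\mu)^{1/2}\le G$, we get $G/20\le\Phi(u)\le G$ except with probability $2e^{-c\lambda}$. A union bound extends this to a $1/80$-net of the sphere, of size at most $e^{KB}$. Since $\Phi$ is sublinear, it follows first that $\Phi\le2G$, and then that $\Phi\ge G/40$, on the whole sphere.

Now $\Phi$ is the support function of $\{\sum t_jZ_j:0\le t_j\le1\}$, so this set contains $y$. An extreme point of $\{t\in[0,1]^N:\sum t_jZ_j=y\}$ has at most $B$ fractional coordinates. Discarding them costs at most $B\max|Z_j|$. By Bernstein's inequality, $\max|Z_j|\le K(B\lambda\max v_j)^{1/2}$ except with probability $2NBe^{-\lambda}$. □

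Both constructions follow one scheme. Take integers $J_r$ with $2J_r\le J_{r+1}\le J_r^2$, and now put $n_r:=2^{4J_r}$ and $T_r:=(n_r,n_{r+1}]$. Cut each $\Delta_j\subset T_r$ into $m_r$ equal blocks, where $m_r\le J_r$ is a power of 2. There are $B_r\le4J_{r+1}m_r\le4J_r^3$ blocks.

At stage $r$ a choice is made from a finite list. It depends only on the earlier choices and the points of $T_r$, and is symmetric in the points within each block. The choices up to stage $r$ determine a set $C_r$, and the whole sequence measurably determines a set $C$.

**6.2. LEMMA.** *Suppose the choices up to stage $r$ have at most $\exp(K2^{J_r})$ possible values, and that always $P(C\triangle C_r)\le K2^{-3J_r/2}$. Let $U_r(n)$ be the linear interpolation of $S_{(n_r,n]}(C_r)$ between the endpoints of blocks. Then a.s., for all large $r$ and all $n\in T_r$,*

$$|S_{(n_r,n]}(C)-U_r(n)|\le K(n\log J_r/m_r)^{1/2}.$$

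PROOF. Given the earlier choices and the unordered points of each block, $C_r$ is fixed and the order within each block is uniform. For a random ordering of $\ell$ zeros and ones, the probability that some partial sum deviates from its mean by more than $x\ell^{1/2}$ is at most $4e^{-cx^2}$ (the maximal inequality of Serfling, 1974, applied to each half). Take $x=K(\log J_r)^{1/2}$ and sum over the blocks. This proves the assertion with $C_r$ in place of $C$.

Now fix any value of the choices up to stage $r$. Let $A$ be the set they determine, and $A'$ the final set obtained by continuing the construction from them. Then $A'$ is independent of $X_1,\dots,X_{n_{r+1}}$. Apply Bernstein's inequality with $x$ a large multiple of $2^{J_r}$, and sum over all these values and all $n\in T_r$. Eventually, for all of them,

$$|S_{(n_r,n]}(A')-S_{(n_r,n]}(A)|\le K\big((n2^{-J_r/2})^{1/2}+2^{J_r}\big)\le Kn^{1/2}2^{-J_r/4}.$$

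This includes the choices actually made. □

PROOF OF 2.1(a) FOR $\alpha=d$. Fix $0<\beta<1/2$ and $1/2<s<1-\beta$. For $r\ge r_0$ put $J=J_r:=d\,4^r$ and take $m_r\asymp J^\beta$. Start from $f_0$. Stage $r$ runs in increasing order through the levels $l\in(4^r/2,4^r]$ divisible by $r$. At level $l$ it flips some cells of height $J^{-s}2^{-dl}$ on admissible dyadic cubes of side $2^{-l}$. We take the first such sequence of flips for which

$$|Y(C_r)|\le2^{-J/5},\tag{6.3}$$

and flip nothing if there is none.

Since $\sum_rJ_r^{1-2s}<\infty$, Lemma 5.1 shows that the limit function defines a set $C\in\mathcal C$ if $r_0$ is large. At most $2^{J+1}$ cubes are available up to stage $r$, and later heights sum to at most $2^{-2J}$. So 6.2 applies.

We show that (6.3) is eventually achieved. Condition on the earlier stages. Fix a level $l$ of stage $r$ and any nonrandom sequence of flips at its earlier levels. There are $N\asymp2^{dl}$ available cells, each of probability $v=2\kappa J^{-s}2^{-2dl}$. For large $r$, Lemma 6.1 applies with $\lambda=N$, because $c2^{J/2}\le N\le2^J$ and the blocks have length at least $2^{4J}/J$. Here $G\ge cJ^{-s/2}$, and the rounding error is at most $KJ^{9/2}2^{-J/4}\le2^{-J/5}$.

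The earlier levels are at most $l-r$, so there are at most $\exp(2\cdot2^{d(l-r)})=e^{o(N)}$ sequences of flips at them. Thus eventually the conclusion of 6.1 holds at every level of the stage, whatever was flipped before. Each level can then either shorten the current vector $Y$ by $cJ^{-s/2}$ or achieve (6.3).

There are at least $cJ/r$ levels. On the other hand $E|Y(C_{r-1})|^2\le B_r$, so eventually

$$|Y(C_{r-1})|\le rB_r^{1/2}\le KrJ^{(1+\beta)/2}=o(J^{1-s/2}/r).$$

Hence (6.3) is eventually achieved.

By the Cauchy–Schwarz inequality, (6.3) gives $|U_r(n)|\le n^{1/2}2^{-J/5}$. Apply 6.2 and sum over stages. Since $\log n\asymp J_r$ on $T_r$,

$$S_n(C)=O\big(n^{1/2}(\log n)^{-\beta/2}(LLn)^{1/2}\big).$$

Let $\beta\uparrow1/2$ through a sequence. This completes the proof of Theorem 2.1. □

PROOF OF 2.5. The class of all subsets is separable. Since $p_j^{1/2}\le G(j)/j$, we have $\sum_{j>n}p_j\le n^{-1+o(1)}$. Therefore

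$$W_n\le\sum_j\min(p_j^{1/2},2n^{1/2}p_j)\le G(n)+o(1).$$

The lower bound follows from 2.4 if $a<1/2$, and is trivial otherwise. For $a=0$, the upper bound is Khinchin's law for the set $\{1\}$.

Let $a>0$. Take $\chi\in(0,1)$ and $\eta\in(0,1/2)$ with $1-\chi^2+3\eta<2a$. We construct $C$ with $LS(C)\le\chi\sigma(C)$ by cancelling the excursions above that level.

Let $J_0$ be large, $J_{r+1}:=\lceil J_r^{1+\eta}\rceil$, and let $m_r$ be the power of 2 in $[r,2r)$. Start with $C_0:=\{1\}$. At stage $r\ge1$, writing $J:=J_r$, we add a subset of

$$A_r:=\{j:\ 4^{J_{r-1}}<j\le2^J,\ p_j\ge4^{-J}\}.$$

Let $C:=\bigcup C_r$. All these sets contain 1 and omit 2, so their standard deviations are bounded below. The tail bound on the $p_j$ gives $P(C\triangle C_r)\le K2^{-3J/2}$, as 6.2 requires. For large $r$,

$$G_r:=\sum_{j\in A_r}p_j^{1/2}\ge G(2^J)-G(4^{J_{r-1}})-1=J^{a+o(1)},\qquad P(A_r)\le2^{-J_{r-1}}.$$

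Also $B:=B_r=J^{1+\eta+o(1)}$. So for large $r$, Lemma 6.1 applies to the indicators of the points of $A_r$, with $\lambda=J^3$ and rounding error at most 1.

Let $n_r=t_0<t_1<\dots<t_B$ be the endpoints of the blocks, and $s_b:=S_{(t_0,t_b]}(C_{r-1})$. Put $z_b:=s_b$ if $b=B$ or if

$$|s_b|>\chi\,\sigma(C_{r-1})(2t_b\log J)^{1/2},$$

and $z_b:=0$ otherwise. Let $y_b:=-(z_b-z_{b-1})/|I_b|^{1/2}$. Then $|y|^2\le8m_r\sum_bz_b^2/t_b$.

The set $C_{r-1}$ is independent of the points of $T_r$. By Bernstein's inequality, the displayed event has probability at most $J^{-\chi^2+o(1)}$. Each moment of $s_b/t_b^{1/2}$ is uniformly bounded, so Hölder's inequality gives $Ez_b^2/t_b\le J^{-\chi^2+o(1)}$ for $b<B$. Thus

$$E|y|^2\le J^{1+\eta-\chi^2+o(1)},\qquad\Pr(|y|>G_r/40)\le J^{-\eta}\quad\text{for large }r.$$

Let $C_r:=C_{r-1}\cup F$, where $F$ is the first subset of $A_r$ with $|Y(F)-y|\le1$, or $F:=\emptyset$ if there is none. By 6.1 such a subset eventually exists. Then $U_r(t_b)$ is within $t_b^{1/2}$ of $s_b-z_b$ for every $b$.

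Now $m_r\to\infty$, $\sigma(C_{r-1})\to\sigma(C)$, and $\log J\le LLn$ on $T_r$. By concavity of the square root and 6.2,

$$|S_{(n_r,n]}(C)|\le(\chi\sigma(C)+o(1))(2nLLn)^{1/2},\qquad n\in T_r.$$

At $n=n_{r+1}$ the term $\chi\sigma(C)$ can be omitted, because $z_B=s_B$. Summing over stages gives $S_{n_r}(C)=o((n_rLLn_r)^{1/2})$. Hence $LS(C)\le\chi\sigma(C)$. Let $\chi$ decrease to $\max(1-2a,0)^{1/2}$ through a sequence. □
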